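\documentclass{llncs}
\usepackage{amsmath,amssymb,cite}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newcommand{\e}{\mathbf{e}}
\newcommand{\sk}{\operatorname{sk}}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\opt}{\operatorname{opt}}

\title{A Randomized FPTAS for the Least-core of \\ Weighted Threshold Matching Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle
\pagestyle{plain}

\begin{abstract}
In a threshold matching game (TMG), the players are the vertices of an edge-weighted graph, and a coalition wins if it contains a matching of weight at least $T$. Computing the \emph{least-core} or the \emph{nucleolus} of a TMG is NP-hard, and the published efficient algorithms concern unweighted graphs. In this paper, we treat arbitrary weighted graphs. We first give a randomized fully polynomial time approximation scheme for the least-core. The weights and the threshold are written in binary, and the threshold is not relaxed. Next, for integer weights, we compute the least-core and the nucleolus exactly in randomized pseudo-polynomial time. Both results follow from one theorem: a minimum cost matching with a prescribed total label can be found in randomized polynomial time, for binary costs and unary labels, provided that either the costs or the labels are induced by numbers on the vertices. The proof carries out cost scaling on a polynomial size linear sketch of all nearly optimal matchings.
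\end{abstract}

\section{Introduction}

When a group of agents earns a profit together, it has to divide the profit so that no subgroup has much reason to leave. The {\it core} consists of the divisions that give no subgroup any such reason. It is often empty. One then turns to the {\it least-core}, which makes the largest complaint as small as possible, and to the {\it nucleolus}~\cite{Schmeidler}, which goes on to minimize the second largest complaint, and so on. Both are defined by exponentially many constraints, so their computation depends on the structure of the game.

For matching games this question is well understood. The nucleolus can be found in polynomial time on bipartite graphs~\cite{SR}, on unweighted graphs~\cite{KP} and, by the work of K\"onemann, Pashkovich and Toth~\cite{KPT}, on all weighted graphs. It is also well understood for the simplest games with a threshold, the weighted voting games. Elkind, Goldberg, Goldberg and Wooldridge~\cite{EGGW} showed that their least-core is NP-hard to compute but has a fully polynomial time approximation scheme (FPTAS). Following Elkind and Pasechnik~\cite{EP}, Pashkovich~\cite{Pash} computed their nucleolus in pseudo-polynomial time. K\"onemann and Toth~\cite{KT} extended this to games whose minimum excess is found by dynamic programming, and Lu, Xiao and Fang~\cite{LXF} recently used a similar scheme for flow games with public arcs.

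Threshold matching games (TMG), introduced by Aziz, Brandt and Harrenstein~\cite{ABH}, combine the two models. Their least-core and nucleolus are NP-hard to compute~\cite{ABH}. For this reason Fang, Li, Sun, Zhang and Zhang~\cite{Fang} restricted attention to unweighted graphs. They computed the least-core in polynomial time, treated the nucleolus on bipartite graphs and on graphs with a perfect matching, and asked about general graphs and about other threshold games. This leaves open whether weighted TMGs admit the two kinds of algorithms known for weighted voting games.

The obstacle is the separation problem, which asks for a cheapest set of vertices containing a matching of weight at least $T$. It involves two linear functions, the payoffs and the weights. If both take small integer values, it is solved by the algebraic algorithm for the exact matching problem~\cite{PY82,MVV}; see~\cite{Du} for recent work on derandomizing the bipartite case. However, we can make only one of the two functions small. In an approximation scheme the payoffs may be rounded, but rounding the weights as in~\cite{PY00} changes the set of winning coalitions. In a pseudo-polynomial algorithm the weights are small, but the payoffs must be handled exactly. The approximation schemes for budgeted matching in~\cite{BBGS,DKS23} keep one function exact, and are not polynomial in the inverse of the error. The complexity of exact matching with an additional binary objective is raised as an open problem in~\cite{ElM}.

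In this paper, we solve the latter problem in randomized polynomial time whenever one of the two functions is induced by the vertices (Theorem~\ref{thm:exact}). Payoffs have this form, and we obtain two results for TMGs on arbitrary graphs. Firstly, the least-core has a randomized FPTAS when the weights and the threshold are given in binary (Theorem~\ref{thm:lc}). Secondly, for integer weights, the least-core and the nucleolus can be computed exactly in randomized pseudo-polynomial time (Theorem~\ref{thm:nuc}). With unit weights, the second result includes a randomized answer to the question of~\cite{Fang} on general graphs. The exponents in our running times are very large, and we have not tried to reduce them.

Our algorithm reads the costs one bit at a time, as in classical scaling~\cite{Gabow}. At each stage, the nearly optimal matchings are encoded in a vector with one coordinate for each coalition. This vector is a limit of short sums of vectors of Pfaffians. We show that such a vector can be stored as a polynomial number of linear measurements, whose number does not grow from stage to stage. We also show that the measurements can be updated after looking at polynomially many single coalitions, and a single coalition requires only an ordinary weighted matching computation. Several ingredients are classical: rank bounds that survive limits~\cite{Landsberg}, algebraic shifting~\cite{BK}, reduction by generic elements in the spirit of Eakin and Sathaye~\cite{ES}, and the completion of a matrix of known rank, as used for moment matrices and weighted automata~\cite{CF,BBBKV}. The sketch and its update rule are, to our knowledge, new.

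The paper is organized as follows. Section~\ref{sec:pre} contains the definitions and the algebraic background. In Section~\ref{sec:lc}, we state the theorem on exact matchings and apply it to the least-core. Section~\ref{sec:nuc} treats the nucleolus. Section~\ref{sec:sketch} constructs the sketch, and Section~\ref{sec:exact} uses it to prove the theorem on exact matchings.

\section{Preliminary and Definition}\label{sec:pre}

\subsection{Cooperative Game Theory}

A cooperative game $\Gamma=(V,v)$ has a player set $V=\{1,\dots,n\}$ and a value function $v:2^V\to\mathbb R$ with $v(\emptyset)=0$. For $x\in\mathbb R^V$ we write $x(S)=\sum_{i\in S}x_i$. An \emph{imputation} is a vector $x$ with $x(V)=v(V)$ and $x_i\ge v(\{i\})$ for all $i$. The \emph{excess} of a coalition $S$ is $x(S)-v(S)$.

For $\varepsilon\le 0$, the \emph{$\varepsilon$-core} is the set of imputations under which every excess is at least $\varepsilon$. The \emph{core} is the $0$-core. The \emph{least-core value} $\varepsilon^*$ is the largest $\varepsilon\le0$ for which the $\varepsilon$-core is nonempty, and the $\varepsilon^*$-core is the \emph{least-core} ${\cal LC}(\Gamma)$.

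The \emph{nucleolus} is the imputation that lexicographically maximizes the list of excesses, sorted in nondecreasing order. It is obtained by the scheme of Maschler, Peleg and Shapley~\cite{MPS}. Let $X_0$ be the set of imputations. For $k\ge1$, let ${\cal J}_{k-1}$ be the family of coalitions $S$ for which $x(S)$ is constant on $X_{k-1}$, and consider
$$
LP_k:~\begin{array}{ll}
\max & \quad\varepsilon\\
\mbox{s.t.} & \ \left\{\begin{array}{ll}
x(S)\ge v(S)+\varepsilon, & \ \forall S\notin{\cal J}_{k-1}\\
x\in X_{k-1}.
\end{array}\right.
\end{array}
$$
Let $\varepsilon_k$ be its optimal value and $X_k$ its set of optimal $x$. The dimension of $X_k$ drops in each round, and the point that remains is the nucleolus.

\subsection{Threshold Matching Games}

Let $G=(V,E)$ be a simple graph with positive rational edge weights $w$, and let $T>0$ be rational. We write $V(M)$ for the set of vertices covered by a matching $M$. In the \emph{threshold matching game} $\Gamma=(V,w;T)$, a coalition $S$ is \emph{winning}, with $v(S)=1$, if some matching $M$ has $V(M)\subseteq S$ and $w(M)\ge T$. Otherwise $v(S)=0$. We always assume that $V$ is winning.

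The imputations are the probability vectors on $V$. Hence $\varepsilon^*=\alpha^*-1$, where
$$\alpha^*=\max_{x\in X_0}\ \min_{S\text{ winning}}x(S).$$
This is the value of the weighted version of the \emph{matching intercept game} of~\cite{Fang}, in which one player picks a matching of weight at least $T$ and the other tries to pick one of its vertices.

\begin{Proposition}\label{prop:alpha}
We have $\alpha^*\ge 2/n$. If the core is empty, then $\varepsilon^*\le-1/n$.
\end{Proposition}
\begin{proof}
The uniform imputation gives the first bound. If $V\setminus\{i\}$ is losing for some $i$, then paying everything to $i$ is in the core. Otherwise take any imputation and a player with $x_i\ge1/n$. The excess of $V\setminus\{i\}$ is at most $-1/n$. \qed
\end{proof}

A function $f:E\to\mathbb Z$ is \emph{vertex-induced} if there is a vector $g\in\mathbb Q^V$ with $f_{ij}=g_i+g_j$ for every edge $ij$. In this case $f(M)$ depends only on $V(M)$.

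A \emph{randomized algorithm} receives an additional parameter $h$, is correct with probability at least $1-2^{-h}$, and has a running time polynomial in $h$ and in the quantities stated. We write $\binom{l}{\le s}=\sum_{j\le s}\binom lj$. We use the bounds $(l/s)^s\le\binom ls\le\binom l{\le s}\le(\mathrm el/s)^s$, valid for $1\le s\le l$.

\subsection{Pure Spinors}\label{sec:spinor}

Let $F$ be a prime field of large characteristic. Let $\Omega\supseteq F$ be an algebraically closed field containing all the indeterminates used below. A \emph{spinor} is an element of the exterior algebra of $\Omega^n$. This algebra has the basis $\e_S$, $S\subseteq V$, with $\e_\emptyset=1$. A spinor is \emph{even} or \emph{odd} if it involves only sets $S$ of that parity.

Let $a_i^+$ be the operator $\varphi\mapsto\e_i\wedge\varphi$, and let $a_i^-$ be its transpose in the basis $(\e_S)$. These $2n$ operators span a space $C$, whose elements we call \emph{vectors}. Any two vectors satisfy
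\begin{equation}\label{eq:cliff}
\psi\psi'+\psi'\psi=(\psi,\psi')\cdot\mathrm{id},
\end{equation}
where $(\cdot,\cdot)$ is a nondegenerate symmetric bilinear form on $C$. Let ${\cal A}$ be the algebra generated by $C$, and let ${\cal A}_s$ be the span of the products of at most $s$ vectors.

For a list of vectors $p_1,\dots,p_l$ and $J\subseteq\{1,\dots,l\}$, the \emph{monomial} $p_J$ is the product of the $p_j$, $j\in J$, in increasing order. By~\eqref{eq:cliff}, a product of $d$ vectors of the list, in any order and with repetitions allowed, can be rewritten in $2^{O(d)}$ steps as a combination of monomials in those vectors. If the factors are distinct, the result is $\pm$ their monomial plus monomials in fewer of them. If the list is a basis of $C$, its monomials of degree at most $s$ span ${\cal A}_s$.

A spinor $\varphi\ne0$ is \emph{pure} if $L_\varphi=\{\psi\in C:\psi\varphi=0\}$ has dimension $n$. A linear functional $\tau\neq0$ on spinors is \emph{pure} if $L_\tau=\{\psi\in C:\tau\psi=0\}$ has dimension $n$. The pure functionals are the transposes of the pure spinors. For a skew-symmetric matrix $A$, put
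$$\exp(A)=\bigwedge_{i<j}(1+A_{ij}\,\e_i\wedge\e_j)=\sum_{|S|\text{ even}}\operatorname{Pf}(A[S])\,\e_S .$$

\begin{Lemma}[{\cite[Chapter III]{Chevalley}}]\label{lem:chev}
Every pure spinor is even or odd. The pure spinors of each parity, together with $0$, form an irreducible variety of dimension $\binom n2+1$. The spinors $\e_S$ and $\exp(A)$ are pure. If $\varphi$ is pure and $\psi\in C$, then $\psi\varphi$ is pure or zero.
\end{Lemma}

We also use Wick's formula (see, e.g.,~\cite{TD}). The constant term of $\psi_1\cdots\psi_l\,1$ is zero for odd $l$. For even $l$, it is the Pfaffian of the matrix whose $(i,j)$ entry, for $i<j$, is the constant term of $\psi_i\psi_j\,1$. Moreover,
$$\exp(A)=\psi_n\cdots\psi_1\,a_1^+\cdots a_n^+\,1,\qquad\text{where }\psi_i=a_i^--\textstyle\sum_jA_{ij}a_j^+.$$
So if $\tau$ is the transpose of $\exp(X)$, and $\varphi$ is $\exp(A)$ or $\e_S$, then any number $\tau(p_1\cdots p_l\varphi)$ with $p_1,\dots,p_l\in C$ can be computed in polynomial time.

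A spinor has \emph{border rank at most $D$} if it lies in the Zariski closure of the set of sums of at most $D$ pure spinors. By Lemma~\ref{lem:chev}, applying a vector preserves this property.

\section{Least-core of TMG}\label{sec:lc}

All our algorithms rest on the following theorem, which is proved in Sections~\ref{sec:sketch} and~\ref{sec:exact}.

\begin{Theorem}\label{thm:exact}
Let $G=(V,E)$ be a graph with costs $c:E\to\mathbb Z$ and labels $r:E\to\mathbb Z_{\ge0}$, and suppose that $c$ or $r$ is vertex-induced. Given an integer $k$, a randomized algorithm finds a matching $M$ of minimum cost subject to $r(M)=k$, or reports that there is none. Its running time is polynomial in $n$, in $R=\sum_{e}r_e$ and in the binary length of $c$.
\end{Theorem}

In this section the labels are vertex-induced. We first solve the separation problem approximately.

\begin{Lemma}\label{lem:sep}
Given a TMG, a rational vector $x\ge0$ and $\delta\in(0,1)$, a randomized algorithm finds a winning coalition $S$ such that $x(S)$ is at most $1+\delta$ times the minimum. Its running time is polynomial in the binary input length and $1/\delta$.
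\end{Lemma}
\begin{proof}
Some optimal coalition has the form $S^*=V(M^*)$. Guess the largest value $\gamma$ of $x_i$ on $S^*$, and delete all vertices with a larger value. If $\gamma=0$, return the remaining vertices. Otherwise let $g_i=\lfloor nx_i/(\delta\gamma)\rfloor$ and $r_{ij}=g_i+g_j$. Let $c$ be $-w$, scaled to integers.

Apply Theorem~\ref{thm:exact} for each $k\le n^2/\delta$, and take the smallest $k$ whose matching $M$ has $w(M)\ge T$. Then $S=V(M)$ is winning and $g(S)\le g(S^*)$. Therefore $x(S)\le x(S^*)+\delta\gamma\le(1+\delta)x(S^*)$. We return the cheapest winning coalition found over the at most $n$ guesses. \qed
\end{proof}

\begin{Theorem}\label{thm:lc}
Let $\Gamma=(V,w;T)$ be a TMG on any graph, and let $\delta\in(0,1)$. In time polynomial in the binary length of $\Gamma$ and in $1/\delta$, a randomized algorithm computes an imputation $x$ and a probability distribution on winning coalitions such that
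\begin{enumerate}
\item $x(S)\ge(1-\delta)\alpha^*$ for every winning coalition $S$;
\item if the core is empty, then $x$ lies in the $(1+\delta)\varepsilon^*$-core;
\item each player belongs to the random coalition with probability at most $\alpha^*+\delta/n$.
\end{enumerate}
The largest probability $\beta$ in item 3 satisfies $\varepsilon^*\le\beta-1\le\varepsilon^*+\delta/n$.
\end{Theorem}
\begin{proof}
We use multiplicative weights~\cite{FS}. Put $\eta=\delta/(3n)$ and $N=\lceil\eta^{-2}\log_2n\rceil$. In round $t=1,\dots,N$, give player $i$ the weight $(1+\eta)^{d}$, where $d$ is the number of coalitions among $S_1,\dots,S_{t-1}$ that contain $i$. Let $x^t$ be the imputation proportional to these weights. By Lemma~\ref{lem:sep}, find a winning coalition $S_t$ with $x^t(S_t)\le x^t(S)+\eta$ for all winning $S$.

Let $x$ be the average of the $x^t$, take the uniform distribution on $S_1,\dots,S_N$, and let $g$ be the average of the numbers $x^t(S_t)$. Then $x(S)\ge g-\eta$ for every winning $S$. Round $t$ multiplies the total weight by $1+\eta x^t(S_t)$, so
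$$(1+\eta)^{\beta N}\le n\,\mathrm e^{\eta gN}.$$
Since $\ln(1+\eta)\ge\eta-\eta^2$, this gives $\beta\le g+2\eta$. Averaging a least-core imputation over $S_1,\dots,S_N$ gives $\alpha^*\le\beta$. Altogether,
$$\beta-\delta/n\le\min_{S\text{ winning}}x(S)\le\alpha^*\le\beta.$$
All the claims now follow from Proposition~\ref{prop:alpha}. \qed
\end{proof}

Items 1 and 3 give nearly optimal strategies for both sides of the weighted matching intercept game.

\section{Nucleolus of TMG}\label{sec:nuc}

We now use Theorem~\ref{thm:exact} with vertex-induced costs. The passage to the nucleolus through small primes is due to Pashkovich~\cite{Pash} and to K\"onemann and Toth~\cite{KT}.

\begin{Lemma}\label{lem:nz}
Let $\Gamma$ be a TMG with integer weights at most $W$. Given a rational imputation $x$ and a nonzero $a\in\mathbb Z^V$, a randomized algorithm finds a coalition of minimum excess subject to $a(S)\ne0$. Its running time is polynomial in $W$ and the binary input length.
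\end{Lemma}
\begin{proof}
Let $2^l>\sum_i|a_i|$. Then $a(S)\ne0$ if and only if $a(S)\not\equiv0\pmod p$ for one of the first $l$ primes $p$. So it suffices to solve the problem modulo one such prime. Let $\bar a_i\in\{0,\dots,p-1\}$ be the residue of $a_i$.

Consider an optimal $S$, and recall that $x\ge0$. If $S$ is losing, it can be replaced by a single player. If $S$ is winning, it contains $V(M)$ for a matching with $w(M)\ge T$, and it can be replaced by $V(M)$ or by $V(M)\cup\{i\}$ for one further player $i$.

We guess this player, if there is one, and delete it from $G$. Let $c_{jj'}$ be $x_j+x_{j'}$, scaled to integers, and let
$$r_{jj'}=w_{jj'}+(nW+1)(\bar a_j+\bar a_{j'}).$$
The number $r(M)$ determines both $w(M)$ and $\bar a(V(M))$. Applying Theorem~\ref{thm:exact} for all $k\le R$ therefore gives a polynomial list of candidates which, together with the single players, contains an optimal coalition. \qed
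\end{proof}

\begin{Theorem}\label{thm:nuc}
Let $\Gamma=(V,w;T)$ be a TMG on any graph, with integer weights at most $W$ and integer threshold. The least-core value, a member of ${\cal LC}(\Gamma)$ and the nucleolus can be computed exactly by a randomized algorithm in time polynomial in $n$ and $W$.
\end{Theorem}
\begin{proof}
For a polytope with a separation oracle and inequalities of polynomial length, linear optimization and the computation of the affine hull take polynomial time~\cite{GLS}.

Suppose that we have a separation oracle for $X_{k-1}$. Compute an integer basis of the linear space parallel to its affine hull. A coalition $S$ lies outside ${\cal J}_{k-1}$ exactly when $a(S)\ne0$ for some vector $a$ of this basis. Thus Lemma~\ref{lem:nz} separates the new constraints of $LP_k$. This gives $\varepsilon_k$ and a separation oracle for $X_k$, which calls the lemma at most $n^2$ times.

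The numbers $\varepsilon_k$ have polynomial length. Indeed, $(\varepsilon_1,\dots,\varepsilon_k)$ is the lexicographic maximum of $(t_1,\dots,t_k)$ subject to $x\in X_0$ and $x(S)\ge v(S)+t_j$ for all $j\le k$ and $S\notin{\cal J}_{j-1}$. It is therefore attained at a vertex of a polyhedron with coefficients in $\{0,\pm1\}$.

After fewer than $n$ rounds we obtain the nucleolus. It belongs to ${\cal LC}(\Gamma)$, and $\varepsilon^*=\min\{\varepsilon_1,0\}$. \qed
\end{proof}

\section{Sketches of Spinors with Small Border Rank}\label{sec:sketch}

Fix an integer $\lambda\ge6$ with $2^\lambda\ge8n$, and put $m=4n+5\lambda\le2^\lambda$. In this section we store a spinor of border rank at most $2^\lambda$ as $2^{O(\lambda)}$ numbers, and show how to compute with them.

\subsection{Rank and Shifting}

\begin{Lemma}\label{lem:rank}
Let $\varphi$ have border rank at most $D$, let $\tau$ be a pure functional, and let $p_1,\dots,p_l$ be vectors. Then the tuples $\big(\tau(p_J\,O\,\varphi)\big)_{J\subseteq\{1,\dots,l\}}$, for $O\in{\cal A}_s$, span a space of dimension at most $D\binom{l+1}{\le s}$.
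\end{Lemma}
\begin{proof}
This dimension is the rank of a matrix that is linear in $\varphi$. Rank is subadditive, and an upper bound on it is a closed condition. So we may assume that $\varphi$ is pure and $D=1$.

Suppose first that $\tau(\varphi)\ne0$. By~\eqref{eq:cliff}, a vector in $L_\tau\cap L_\varphi$ is orthogonal to all of $C$. Hence $C=L_\tau\oplus L_\varphi$. Moving the vectors of $L_\varphi$ to the right shows that it suffices to let $O$ range over the monomials of degree at most $s$ in a basis of $L_\tau$. By~\eqref{eq:cliff}, the vectors of $L_\tau$ anticommute with each other. Choose the basis so that all but at most $l$ of its members also anticommute with $p_1,\dots,p_l$. If $O$ contains such a member, we can move it next to $\tau$, and the tuple is zero. At most $\binom l{\le s}$ monomials remain.

The functionals with $\tau(\varphi)\ne0$ form a nonempty open subset of the irreducible variety of pure functionals with the parity of $\varphi$. So the same bound holds on this whole variety. If $\tau$ has the other parity, let $p_0=a_1^++a_1^-$. Then $\tau=(\tau p_0)p_0$, and we apply the bound to $\tau p_0$ and the list $p_0,p_1,\dots,p_l$. \qed
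\end{proof}

Order the finite sets of positive integers as follows: $J'$ is \emph{earlier} than $J$ if $|J'|<|J|$, or if $|J'|=|J|$ and the smallest element of $J\triangle J'$ lies in $J'$. Call $J'$ a \emph{predecessor} of $J$ if some bijection from $J$ to $J'$ increases no element. In particular, $J$ is its own predecessor. The next lemma is the basic fact of algebraic shifting~\cite{BK}, and we include the usual proof.

\begin{Lemma}\label{lem:shift}
Let $f$ be a linear map on ${\cal A}$ defined over a subfield $K$ of $\Omega$. Let $p_1,\dots,p_l$ be vectors whose coordinates are algebraically independent over $K$. Call $J$ \emph{standard} if $f(p_J)$ is not in the span of the $f(p_{J'})$ with $J'$ earlier than $J$. Then every predecessor of a standard set is standard.
\end{Lemma}
\begin{proof}
Let $J$ be nonstandard with $i\in J$, $i+1\notin J$ and $i<l$. Let $\sigma$ exchange $i$ and $i+1$. It suffices to show that $\sigma J$ is nonstandard.

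Write $f(p_J)$ as a combination of earlier terms, with coefficients in $K(p_1,\dots,p_l)$. Apply the automorphism of this field that exchanges the coordinates of $p_i$ and $p_{i+1}$. It sends $p_J$ to $p_{\sigma J}$, and each $p_{J'}$ to $\pm p_{\sigma J'}$ plus terms of lower degree.

It remains to check that $\sigma J'$ is earlier than $\sigma J$ when $J'$ is earlier than $J$ and has the same size. The smallest element of $J\triangle J'$ is not $i$. If it is $i+1$, then $J'$ contains both $i$ and $i+1$, and the smallest element of $\sigma J\triangle\sigma J'$ is $i\in\sigma J'$.  In all other cases the smallest element is unchanged. \qed
\end{proof}

\subsection{The Sketch}

Define the \emph{volume} of a finite set $J$ of positive integers by
$$\mu(J)=\prod_{i\in J}3\Big(1+\frac{i}{|J|}\Big),\qquad\mu(\emptyset)=1.$$

\begin{Lemma}\label{lem:vol}
The volume has the following properties.
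\begin{enumerate}
\item It strictly increases when an element is added or is replaced by a larger one.
\item If $Y\cap Q=\emptyset$, then $\mu(Y\cup Q)\le\mu(Y)\mu(Q)\le2^{|Y\cup Q|}\mu(Y\cup Q)$.
\item At most $2B^2$ sets have volume at most $B$.
\item If $J\subseteq\{1,\dots,m\}$ and $|J|\le5$, then $\mu(J)\le2^{5\lambda}$.
\item Let $g_1<g_2<\cdots$ be positive integers with $g_k\le2k+q$. If $|J|\le q$ and $J$ has at most $\rho$ predecessors, then $\mu(\{g_k:k\in J\})\le18^q\rho$.
\end{enumerate}
\end{Lemma}
\begin{proof}
1. Adding an element to a set of size $s\geq 1$ multiplies the product of the old factors by at least $(s/(s+1))^s>1/\mathrm e$. The new factor exceeds $3$. The other cases are clear.

2. The first inequality holds factor by factor. For the second, let $a=|Y|$ and $b=|Q|$ be positive. The ratio is at most $(1+b/a)^a(1+a/b)^b\le2^{a+b}$.

3. Since $\sum_{i\ge1}(1+i/s)^{-2}\le s$, the sum of $\mu(J)^{-2}$ over the sets of size $s$ is at most $9^{-s}s^s/s!\le(\mathrm e/9)^s$. Hence $\sum_J\mu(J)^{-2}<2$.

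4. By item 1, $\mu(J)\le(3+3m/5)^5\le m^5$.

5. Let $s=|J|\ge1$, and call $k\in J$ large if $k>2q$. Keep the other elements fixed. Replace each large $k$ in turn by an unused number that is at most $k$. There are at least $k/2$ choices each time, and each resulting set is a predecessor. If there are $d$ large elements, each set arises at most $d!\le s^d$ times. Therefore
$$\prod_{k\text{ large}}\frac{k}{2s}\le\rho .$$
The factor $3(1+g_k/s)$ is at most $18\cdot k/(2s)$ if $k$ is large, and at most $18q/s$ otherwise. So the volume is at most $(18q/s)^s\rho\le18^q\rho$. \qed
\end{proof}

A \emph{frame} consists of a skew-symmetric $n\times n$ matrix $X$ and vectors $u_1,\dots,u_{320\lambda}$ and $b_1,\dots,b_m$. Let $\tau$ be the transpose of $\exp(X)$. For $I\subseteq\{1,\dots,320\lambda\}$ and $J\subseteq\{1,\dots,m\}$, define the \emph{measurement}
$$[I,J](\varphi)=\tau(u_I\,b_J\,\varphi).$$
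Its volume is $\mu(J)$.

The \emph{sketch} $\sk(\varphi)$ is the list of all measurements of volume at most $2^{160\lambda}$. The \emph{extended sketch} is the list of those of volume at most $2^{165\lambda}$. Both are linear in $\varphi$. By Lemma~\ref{lem:vol}, both have length $2^{O(\lambda)}$, and their index sets can be enumerated by adding one element at a time. All sets $J$ involved have size $O(\lambda)$, since $\mu(J)\ge3^{|J|}$.

The frame is \emph{generic for $\varphi$} if the $X_{ij}$ with $i<j$ and the coordinates of the frame vectors are algebraically independent over the field generated by the coordinates of $\varphi$.

\subsection{Completing the Sketch}

For a matrix $H$, the \emph{corner} is the entry in the last row and last column. We write $H^\circ$ for $H$ with that row and that column deleted. If $\rk H=\rk H^\circ$, then the corner is determined by the other entries. The following lemma places each measurement outside the sketch in such a corner.

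\begin{Lemma}\label{lem:complete}
Let $2^{160\lambda}<\mu(J)\le2^{165\lambda}$. For each $I$ one can construct, in time $2^{O(\lambda)}$, a matrix $H_{I,J}(\varphi)$ whose entries are linear forms in $\varphi$, with the following properties.
\begin{enumerate}
\item Each entry other than the corner is an explicit combination of measurements of volume less than $\mu(J)$. The corner is $\pm[I,J]$ plus such a combination. The coefficients are polynomials of degree $O(\lambda)$ in the frame.
\item If $\varphi$ has border rank at most $2^\lambda$ and the frame is generic for $\varphi$, then $\rk H_{I,J}(\varphi)=\rk H^\circ_{I,J}(\varphi)$.
\end{enumerate}
\end{Lemma}
\begin{proof}
The entries will have the form $\tau'(O'O\varphi)$. Here $\tau'=\tau u_Ib_Z$ for a set $Z\subseteq J$, the monomial $O'$ depends on the column, and the monomial $O$ depends on the row. For item 2, it suffices to show that the last column is in the span of the other columns and that the last row is in the span of the other rows.

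We begin with a remark on genericity. Let $K_0$ be the field generated by the coordinates of $\varphi$. Multiply $\tau$ by a new indeterminate, which changes no rank. Let $K$ be the field generated over $K_0$ by the coordinates of $\tau'$. Generic vectors are invertible by~\eqref{eq:cliff}, so $\tau'$ is pure. By Lemma~\ref{lem:chev}, $K$ has transcendence degree at most $\binom n2+1$ over $K_0$.

On the other hand, $\tau$ can be recovered from $\tau'$ and the frame vectors. The coordinates of $\tau$ include $\binom n2+1$ elements that are algebraically independent over $K_0(u,b)$. Comparing transcendence degrees, we see that \emph{the coordinates of all the frame vectors are algebraically independent over $K$}. This includes the vectors that occur in $\tau'$.

Now take two disjoint lists of frame vectors, a \emph{column list} $p_1,\dots,p_l$ and a \emph{row list}. Fix a degree $d$ and a number $\rho\ge2^\lambda\binom{l+1}{\le d}$. We apply Lemma~\ref{lem:shift} twice:
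\begin{itemize}
\item to the column list, with the map $O'\mapsto\big(\tau'(O'O\varphi)\big)_{O\in{\cal A}_d}$, defined over $K$;
\item to the row list, with the map $O\mapsto\big(\tau'(p_{J'}O\varphi)\big)_{J'}$, defined over $K(p_1,\dots,p_l)$.
\end{itemize}
The images of the standard monomials are linearly independent. Lemma~\ref{lem:rank} therefore gives:
\begin{equation}\label{eq:std}
\parbox{0.84\textwidth}{\emph{Every standard set of the column list, and every standard set of size at most $d$ of the row list, has at most $\rho$ predecessors.}}
\end{equation}
Here sets and predecessors refer to positions in the respective list.

Write $J=\{i_1>i_2>\cdots\}$. For $1\le s\le\lambda$ put $\gamma_s=2^{\lceil\lambda/s\rceil}$, so that $2^\lambda\le\gamma_s^s\le4^\lambda$. There are three cases, and the first two share one construction.

\smallskip
\emph{The exchange construction.} Suppose that $s\le\lambda$ and $5s\le|J|$, and write $\gamma=\gamma_s$. Let
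$$Y=\{i_1,\dots,i_s\},\qquad Q=\{i_{s+1},\dots,i_{5s}\},\qquad Z=J\setminus(Y\cup Q).$$
Suppose that we are given $80\gamma^2s$ \emph{spare} frame vectors, none of which is a $b_i$ with $i\in J$. The column list consists of $16\gamma s$ spare vectors followed by the $b_i$, $i\in Q$. The row list consists of $64\gamma^2s$ other spare vectors followed by the $b_i$, $i\in Y$.

The columns of $H_{I,J}$ are the monomials of degree at most $4s$ in the column list, the last one being $b_Q$. The rows are the monomials of degree at most $s$ in the row list, the last one being $b_Y$. There are $(O(\gamma))^{4s}=2^{O(\lambda)}$ of each.

Take $d=s$ and $\rho=(64\gamma^2)^s$. This is allowed, because
$$2^\lambda\binom{16\gamma s+4s+1}{\le s}\le\gamma^s\big(\mathrm e(16\gamma+5)\big)^s\le\rho .$$
The set of positions of $b_Q$ has $\binom{16\gamma s+4s}{4s}\ge(4\gamma+1)^{4s}>\rho$ predecessors. That of $b_Y$ has $\binom{64\gamma^2s+s}{s}\ge(64\gamma^2+1)^s>\rho$ predecessors. By~\eqref{eq:std} neither set is standard, which proves item 2. The corner is $\tau(u_Ib_Zb_Qb_Y\varphi)$. It equals $\pm[I,J]$ plus measurements on proper subsets of $J$.

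\smallskip
\texttt{Case} 1: $|J|\ge5\lambda$. Use the exchange construction with $s=\lambda$. Then $\gamma=2$, and we take $u_1,\dots,u_{320\lambda}$ as the spare vectors. Each entry other than the corner omits some $b_i$ with $i\in J$. After reordering, it is a combination of measurements $[I',J']$ with $J'\subsetneq J$. Item 1 follows from Lemma~\ref{lem:vol}(1).

\smallskip
\texttt{Case} 2: $|J|<5\lambda$, and $i_{5s}>5\lambda+80\gamma_s^2s$ for some $s\geq 1$ with $5s\le|J|$. Use the exchange construction with this $s$. As spare vectors take $b_i$ with $i<i_{5s}$ and $i\notin J$, of which there are enough. In each entry other than the corner, some elements of $J$ are deleted or replaced by smaller ones. Item 1 again follows from Lemma~\ref{lem:vol}(1).

\smallskip
\texttt{Case} 3: $|J|<5\lambda$, and Case 2 does not apply. Then
\begin{equation}\label{eq:decay}
i_{5s}\le5\lambda+320s\,4^{\lambda/s}\le325s\,4^{\lambda/s}\qquad\text{whenever }5\le 5s\le|J|.
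\end{equation}
Add the elements $i_1,i_2,\dots$ five at a time. By Lemma~\ref{lem:vol}(2) and (4), each group, including an incomplete last group, multiplies the volume by at most $2^{5\lambda}$. Since $\mu(J)>2^{160\lambda}$, there is an $s$ such that $Y=\{i_1,\dots,i_{5s}\}$ satisfies $2^{76\lambda}<\mu(Y)\le2^{81\lambda}$. Put $Q=J\setminus Y$ and $Z=\emptyset$. Then $\mu(Q)\ge\mu(J)/\mu(Y)>2^{76\lambda}$.

Let $f_1<f_2<\cdots$ be the positive integers outside $J$, so that $f_k\le k+5\lambda$. Define
$$P=Q\cup\{f_{2k}:f_{2k}<\max Q\},\qquad P'=\{f_1,f_3,\dots,f_{4n-1}\}.$$
The sets $P$, $P'$ and $Y$ are disjoint subsets of $\{1,\dots,m\}$. In each of $P$ and $P'$, the $k$-th smallest element is at most $2k+5\lambda$. Let the column list be $(b_i)_{i\in P}$ and the row list be $(b_i)_{i\in P'}$, both in increasing order.

The columns of $H_{I,J}$ are the monomials $b_{Q'}$ with $Q'\subseteq P$ and $\mu(Q')\le2^{71\lambda}$, followed by $b_Q$. The rows are the monomials $b_{Y'}$ with $Y'\subseteq P'$, $|Y'|\le5s$ and $\mu(Y')\le2^{71\lambda}$, followed by $b_Y$. By Lemma~\ref{lem:vol}(3), there are $2^{O(\lambda)}$ of each.

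Take $d=5s$ and $\rho=2^{50\lambda}$. This is allowed, because $|P|+1\le i_{5s}$, and~\eqref{eq:decay} with $s\le\lambda$ gives
$$2^\lambda\binom{|P|+1}{\le5s}\le2^\lambda\big(65\,\mathrm e\,4^{\lambda/s}\big)^{5s}\le2^{\lambda}\cdot2^{38\lambda}\cdot2^{10\lambda}\le\rho .$$
Now use~\eqref{eq:std} and Lemma~\ref{lem:vol}(5) with $q=5\lambda$. Every standard column monomial of degree at most $|Q|$, and every standard row monomial of degree at most $5s$, has an index set of volume at most $18^{5\lambda}\rho\le2^{71\lambda}$. So all these monomials occur in $H^\circ_{I,J}$.

The last column is in the span of these standard columns. The row list consists of $2n$ generic vectors, so it is a basis of $C$. Hence $b_Y\in{\cal A}_{5s}$ is a combination of its monomials of degree at most $5s$, and the last row is in the span of the standard rows. This proves item 2.

Finally, in an entry other than the corner, at least one of $Y$ and $Q$ is replaced by a set whose volume is smaller by a factor of more than $2^{5\lambda}$. By Lemma~\ref{lem:vol}(1) and (2), the entry involves only measurements of volume less than $2^{-5\lambda}\mu(Y)\mu(Q)\le\mu(J)$. The corner has the required form as before. \qed
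\end{proof}

\subsection{Updating the Sketch}

Let $z=(z_e)_{e\in E}$ be indeterminates. A \emph{family} is a spinor $\Phi(z)$ of border rank at most $2^\lambda$ whose coordinates are polynomials in $F[z]$ of degree at most one in each $z_e$. We write $\partial_e\Phi$ for the sum of the terms of $\Phi$ that contain $z_e$.

For a binary string $\sigma$ of length $l\le n$, let $\pi_\sigma$ be the projection that keeps exactly those $\e_S$ for which $S\cap\{1,\dots,l\}$ has indicator vector $\sigma$. It is a product of operators $a_i^+a_i^-$ and $a_i^-a_i^+$, so $\pi_\sigma\Phi$ is again a family. We identify strings of length $n$ with coalitions.

A \emph{specialization} consists of a point $\zeta\in F^E$ and a frame with coordinates in $F$. It is \emph{good} for $\Phi$ if the following two conditions hold:
\begin{itemize}
\item $b_1,\dots,b_{2n}$ is a basis of $C$;
\item for every $\sigma$ and every pair $(I,J)$ of Lemma~\ref{lem:complete}, the matrix $H^\circ_{I,J}(\pi_\sigma\Phi)$ has the same rank as it has when $z$ and the frame are indeterminates.
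\end{itemize}

\begin{Lemma}\label{lem:update}
Let a specialization be good for a family $\Phi$, and let $e\in E$. Put $\varphi=\Phi(\zeta)$ and $\varphi'=(\partial_e\Phi)(\zeta)$. Given $\sk(\varphi)$ and an oracle that returns any single coordinate of $\varphi'$, one can compute $\sk(\varphi')$ with $2^{O(\lambda)}$ field operations and oracle calls.
\end{Lemma}
\begin{proof}
1. \emph{From $\sk(\varphi)$ we can compute one linear map that sends $\sk(\varphi)$ and $\sk(\varphi')$ to the corresponding extended sketches.}

Treat the missing measurements $[I,J]$ in order of increasing volume. Put $H=H_{I,J}(\varphi)$ and $H'=H_{I,J}(\varphi')$. By induction, all entries of $H$ except the corner are known. By Lemma~\ref{lem:complete} and goodness, $\rk H=\rk H^\circ$, and this number equals the rank of $H_{I,J}(\Phi)$ over the indeterminates.

So there are column vectors $\alpha$ and $\beta$ with last coordinate $1$ such that $\alpha^{\sf T}H=0$ and $H\beta=0$. They can be found without knowing the corner. Indeed, any $\alpha$ that annihilates the other columns also annihilates the last one, which is in their span. The same holds for $\beta$ and the rows.

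We claim that also $\alpha^{\sf T}H'\beta=0$. Suppose not. Choose bases in which $H$ is an identity block of order $\rk H$ bordered by zeros, with $\alpha$ and $\beta$ as the next basis vectors. For an indeterminate $\theta$, the leading minor of order $\rk H+1$ of $H+\theta H'$ has the nonzero linear term $\theta\,\alpha^{\sf T}H'\beta$. However, $\varphi+\theta\varphi'$ is the value of $\Phi$ when $\zeta_e$ is replaced by $(1+\theta)\zeta_e$. Hence $H+\theta H'$ has rank at most $\rk H$, a contradiction.

Thus the linear equation $\alpha^{\sf T}H_{I,J}(\cdot)\beta=0$ holds for both $\varphi$ and $\varphi'$. It expresses $[I,J]$ through measurements of smaller volume, as required.

\smallskip
2. \emph{There are matrices $U_\sigma$, each computable in $2^{O(\lambda)}$ operations, such that}
$$U_\sigma\sk(\varphi)=\sk(\pi_\sigma\varphi),\qquad U_\sigma\sk(\varphi')=\sk(\pi_\sigma\varphi'),\qquad U_\sigma=U_{\sigma0}+U_{\sigma1},$$
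\emph{the last identity holding for strings of length less than $n$.}

For the empty string take the identity. Suppose that $U_\sigma$ is known, where $\sigma$ has length $i-1$. Then $\sk(\pi_\sigma\varphi)$ is known, and step 1 applies to the family $\pi_\sigma\Phi$.

We have $\pi_{\sigma1}=a_i^+a_i^-\pi_\sigma$. Expand $a_i^+$ and $a_i^-$ in the basis $b_1,\dots,b_{2n}$. Then $b_Ja_i^+a_i^-$ is a combination of monomials $b_{J'}$ with $|J'\setminus J|\le2$, and Lemma~\ref{lem:vol} gives $\mu(J')\le2^{5\lambda}\mu(J)$. So for every spinor $\chi$, the sketch of $a_i^+a_i^-\chi$ is an explicit linear function of the extended sketch of $\chi$. Composing $U_\sigma$, the map of step 1 and this function defines $U_{\sigma1}$. We set $U_{\sigma0}=U_\sigma-U_{\sigma1}$.

\smallskip
3. \emph{We can find a list of $2^{O(\lambda)}$ coalitions $S$ such that the kernels of the matrices $U_S$ intersect in $\{0\}$.}

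Start with the empty list. While the intersection contains some $g\ne0$, begin at the empty string and repeatedly append a bit so that $U_\sigma g\ne0$. This is possible because $U_\sigma=U_{\sigma0}+U_{\sigma1}$. After $n$ steps we reach a coalition $S$ with $U_Sg\ne0$, and we add it to the list. Each addition lowers the dimension of the intersection.

\smallskip
Finally, query the coordinate $\varphi'_S$ for each listed $S$. Since $\pi_S\varphi'=\varphi'_S\,\e_S$, we have
$$U_S\sk(\varphi')=\varphi'_S\,\sk(\e_S).$$
The right-hand sides are computed by Wick's formula. By step 3, these linear equations determine $\sk(\varphi')$. \qed
\end{proof}

\section{Exact Matchings of Minimum Cost}\label{sec:exact}

We now prove Theorem~\ref{thm:exact}. Call a matching \emph{feasible} if $r(M)=k$. For an integer cost function $d$, let $\nu(d)$ be the minimum cost of a feasible matching.

Let $A$ be the skew-symmetric matrix with $A_{ij}=z_e\,y^{r_e}t^{d_e}$ for each edge $e=ij$, $i<j$, and with zeros at the non-edges. Let $\Phi_{d,j}$ be the coefficient of $y^kt^j$ in $\exp(A)$. That is,
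$$\Phi_{d,j}(z)=\sum_{M:\ r(M)=k,\ d(M)=j}\pm\Big(\prod_{e\in M}z_e\Big)\,\e_{V(M)},$$
where the sign depends only on $M$. Different matchings have different monomials. So $\Phi_{d,j}\ne0$ exactly when some feasible matching has cost $j$.

\begin{Lemma}\label{lem:border}
If $j\le\nu(d)+2n$, then $\Phi_{d,j}$ has border rank at most $(2n+1)(R+1)$.
\end{Lemma}
\begin{proof}
We may assume that $j=\nu(d)+l$ with $0\le l\le2n$. Consider the polynomial $\Theta(t)=\sum_{i\ge0}\Phi_{d,\nu(d)+i}\,t^i$. The degree of $\exp(A)$ in $y$ is at most $R$. By interpolation in $y$, the spinor $\Theta(t)$ is a sum of at most $R+1$ pure spinors for every $t\ne0$.

Choose $\kappa_1,\dots,\kappa_{l+1}\in F$ such that $\sum_a\kappa_aa^i$ equals $0$ for $0\le i<l$ and equals $1$ for $i=l$. Then $t^{-l}\sum_a\kappa_a\Theta(at)$ is a polynomial in $t$. For $t\ne0$ its value is a sum of at most $(l+1)(R+1)$ pure spinors, and its value at $t=0$ is $\Phi_{d,j}$. \qed
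\end{proof}

Choose the smallest $L\geq 0$ with $2^L>\max_e|c_e|$, and put $c^{(l)}=\lfloor c/2^l\rfloor$. Then $c^{(L)}$ has values in $\{-1,0\}$, we have $c^{(0)}=c$, and $c^{(l)}-2c^{(l+1)}$ has values in $\{0,1\}$.

\emph{Phase $l$} passes from $2c^{(l+1)}$ to $c^{(l)}$ by adding $1$ to one edge cost at a time, in a fixed order. The cost functions met in this way, including both ends, are called \emph{intermediate}. The next lemma is the only place where the assumption on $c$ and $r$ is used.

\begin{Lemma}\label{lem:coord}
Suppose that $c$ or $r$ is vertex-induced. Let $d$ be intermediate and let $j\le\nu(d)+2n$. Given $S\subseteq V$, $e\in E$ and $\zeta\in F^E$, the $\e_S$-coordinate of $(\partial_e\Phi_{d,j})(\zeta)$ can be computed in polynomial time.
\end{Lemma}
\begin{proof}
It suffices to compute the coordinate of $\Phi_{d,j}(\zeta)$, since we can then subtract its value with $\zeta_e$ set to $0$. We may assume that $G[S]$ has a perfect matching. Let $\opt$ be the minimum $d$-cost of a perfect matching of $G[S]$, with labels ignored.

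We claim that the coordinate is zero if $j>\opt+2n$. Suppose that $G[S]$ has a feasible perfect matching of cost $j$.
\begin{itemize}
\item If $r$ is vertex-induced, then all perfect matchings of $G[S]$ are feasible. Hence $\opt\ge\nu(d)\ge j-2n$.
\item If $c$ is vertex-induced, then all perfect matchings of $G[S]$ have the same $c$-cost. In phase $l$ we have $0\le c_f/2^l-d_f<2$ for every edge $f$, so their $d$-costs differ by at most $n$.
\end{itemize}
This proves the claim.

Now let $j\le\opt+2n$. In polynomial time one can find a half-integral optimal dual solution of Edmonds' linear program for minimum cost perfect matching in $G[S]$~\cite[Chapters 25 and 26]{Schrijver}. It provides edge slacks $s_f\ge0$, and multipliers $q_B\ge0$ for polynomially many odd sets $B\subseteq S$, such that every perfect matching $M$ of $G[S]$ satisfies
$$d(M)-\opt=\sum_{f\in M}s_f+\sum_Bq_B\big(|M\cap\delta(B)|-1\big).$$
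Here $\delta(B)$ is the set of edges leaving $B$, and every term on the right is nonnegative.

Replace each $s_f$ and each $q_B$ by its minimum with $2n+1$. The old and the new right-hand side agree whenever either is at most $2n$. Twice the new right-hand side has the form $\tilde d(M)-\tilde q$, where $\tilde q$ and the edge costs $\tilde d_f$ are polynomially bounded integers.

The desired coordinate is therefore the coefficient of $y^kt^{\tilde q+2(j-\opt)}$ in the Pfaffian on $S$ with entries $\zeta_fy^{r_f}t^{\tilde d_f}$. This Pfaffian has polynomial degree, so the coefficient is found by interpolation. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:exact}]
We may assume that $0\le k\le R$. It suffices to compute $\nu(c)$. An optimal matching is then obtained by deleting, one at a time, the edges whose deletion does not change the optimum.

Let $\lambda\ge6$ be minimal with $2^\lambda\ge\max\{8n,(2n+1)(R+1)\}$. Then $2^{O(\lambda)}$ is polynomial in $n$ and $R$. By Lemma~\ref{lem:border}, each $\Phi_{d,j}$ with $j\le\nu(d)+2n$ is a family.

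\smallskip
\emph{The random choice.} Choose one specialization uniformly at random. Consider the spinors $\Phi_{d,j}$ with $d$ intermediate or equal to $c^{(L)}$, and with $\nu(d)\le j\le\nu(d)+2n$. There are polynomially many of them, and they depend only on the input. We require two things:
\begin{itemize}
\item[(a)] the specialization is good for each of them;
\item[(b)] $\tau(\Phi_{d,j}(\zeta))\ne0$ for each of them that is nonzero.
\end{itemize}
Condition (a) holds if the determinant of $b_1,\dots,b_{2n}$ and one maximal nonzero minor of each matrix $H^\circ_{I,J}(\pi_\sigma\Phi_{d,j})$ remain nonzero. For (b), note that $\tau(\Phi_{d,j})$ is a sum of terms $\pm\operatorname{Pf}(X[V(M)])\prod_{e\in M}z_e$ with distinct monomials in $z$, so it is a nonzero polynomial.

Altogether we need that certain nonzero polynomials do not vanish. Their number is at most $2^{n+1}$ times a polynomial, and their degrees are polynomial. By the Schwartz--Zippel lemma~\cite{Schwartz}, this holds with probability at least $1-2^{-h-1}$ when $|F|$ is a prime with a suitable polynomial number of bits. Such a prime is found by random sampling and primality testing, with failure probability at most $2^{-h-1}$. We assume (a) and (b) from now on. If a linear system below has no solution, the algorithm stops.

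\smallskip
\emph{The start.} For $d=c^{(L)}$, only the exponents $-n/2\le j\le0$ occur. We compute all sketches $\sk(\Phi_{d,j}(\zeta))$ by Wick's formula and interpolation in $y$ and $t$. The measurement $[\emptyset,\emptyset]$ is $\tau$ itself. So by (b), we either find that no feasible matching exists, or we learn $\nu(c^{(L)})$.

\smallskip
\emph{One phase.} Before phase $l$, we know $\nu=\nu(c^{(l+1)})$ and the sketches for $c^{(l+1)}$ and $\nu\le j\le\nu+n$. Doubling the costs only renumbers the spinors and inserts zeros at odd $j$. Hence we know the sketches for $d=2c^{(l+1)}$ and $2\nu\le j\le2\nu+2n$.

We keep this range of $j$ throughout the phase. Costs only increase, so $\nu(d)\ge2\nu$. In particular, every $j$ in the range satisfies $j\le\nu(d)+2n$, and $\Phi_{d,2\nu-1}=0$.

When the cost of an edge $e$ is raised by $1$, the new cost function $d'$ satisfies
$$\Phi_{d',j}=\Phi_{d,j}-\partial_e\Phi_{d,j}+\partial_e\Phi_{d,j-1}.$$
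Lemma~\ref{lem:update}, with the oracle of Lemma~\ref{lem:coord}, computes the sketches of the last two terms at $\zeta$. By linearity we obtain the sketches for $d'$.

At the end of the phase $2\nu\le\nu(c^{(l)})\le2\nu+n/2$, because a matching has at most $n/2$ edges. By (b), $\nu(c^{(l)})$ is the smallest $j$ in the range whose sketch is nonzero. The range contains all $j$ from $\nu(c^{(l)})$ to $\nu(c^{(l)})+n$, so the next phase can begin.

\smallskip
After $L$ phases we know $\nu(c)$. We have applied Lemma~\ref{lem:update} $O(Ln|E|)$ times, always to sketches of the same length $2^{O(\lambda)}$. The total running time is polynomial in $n$, $R$, $L$ and $h$. \qed
\end{proof}

\section{Conclusion}

We have shown that threshold matching games on arbitrary weighted graphs have a randomized FPTAS for the least-core and, for integer weights, a randomized pseudo-polynomial algorithm for the nucleolus. In view of the NP-hardness result of~\cite{ABH}, neither can be replaced by an exact randomized polynomial time algorithm unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

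Two questions remain. The first is whether randomness can be avoided, and whether the exponents can be made reasonable. The second is whether Theorem~\ref{thm:exact} holds when neither the costs nor the labels are vertex-induced. Our proof does not cover this case, because a single coordinate in Lemma~\ref{lem:coord} is then as hard as the whole problem. A positive answer would give an FPTAS for budgeted matching, and would apply to threshold matching games whose players are the edges.

\end{document}
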